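# Measuring Sample Quality with a Fixed Kernel: Sharp Limits beyond Dissipativity

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Stein discrepancy (KSD) assesses a sample using only the score $b$ of its target. Gorham and Mackey (2017) proved that one kernel, the inverse multiquadric (IMQ), detects both convergence and non-convergence for every distantly dissipative target with Lipschitz score. They asked which other targets can be covered. We determine how far their guarantee extends in dimension $d\ge2$, for the IMQ kernel and for all other kernels.

The IMQ kernel with exponent $\beta\in(-1,0)$ succeeds whenever $b$ is Lipschitz and $\int(1+|b|)^{-(d+2+2\beta)}dx<\infty$. No weaker condition on the order of magnitude of $b$ suffices. The condition holds for every log-Sobolev target with Lipschitz score. On the Latała–Oleszkiewicz scale from Poincaré ($\alpha=1$) to log-Sobolev ($\alpha=2$), some single kernel provides both guarantees if and only if $\alpha>2-2/(d+2)$. The impossibility covers unbounded, non-stationary and matrix-valued kernels, whereas the classical Stein discrepancy succeeds for all $\alpha>1$. At the threshold, we construct one unimodal target and one sequence of samples that escapes to infinity while driving every translation-invariant KSD to zero.

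## 1 Introduction

Biased Markov chains and deterministic point sets are often used to approximate a distribution $P$ whose normalizing constant is unknown. Stein discrepancies (Gorham & Mackey, 2015) measure the error of such approximations without integrating under $P$. Their kernel versions (Chwialkowski et al., 2016; Liu et al., 2016; Oates et al., 2017) are especially convenient because they have a closed form.

A small discrepancy is useful only if it implies a good sample. Gorham & Mackey (2017), hereafter GM, established this implication for the IMQ kernel. The same kernel serves every target in their class: those with a Lipschitz, distantly dissipative score.

Dissipativity requires the score to point inward. Much of sampling theory instead assumes a Lipschitz score and a functional inequality lying between the Poincaré and log-Sobolev inequalities (Chewi et al., 2022). These assumptions allow the score to point in any direction. It is natural to ask whether the samples produced under them can be certified with one kernel.

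We answer this question with a sharp threshold. The guarantee of GM extends to all log-Sobolev targets with Lipschitz score and a short distance beyond them. That distance shrinks like $2/(d+2)$, and no kernel reaches further than the IMQ family. The obstruction comes from the Hilbert space structure that gives the KSD its closed form.

Section 2 states what we require of a quality measure. Section 3.1 gives an integral condition for the IMQ KSD and proves it sharp. Section 3.2 does the same for arbitrary kernels, and Section 3.3 derives the threshold. Section 4 gives two examples, on kernel selection and on high dimensions. Section 5 discusses related and future work. All proofs are in the appendix.

**Notation** We assume $d\ge2$ throughout. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball, $\langle x\rangle=(1+|x|^2)^{1/2}$, $\mu(h)=\int h\,d\mu$, and $\Rightarrow$ for weak convergence. For $q\ge0$, $\mu_n\to_qP$ means that $\mu_n\Rightarrow P$ and $\mu_n(\langle x\rangle^q)\to P(\langle x\rangle^q)$. This is weak convergence when $q=0$ and $q$-Wasserstein convergence otherwise. The relations $\lesssim,\gtrsim,\asymp$ hide positive constants, and the constants $c,C$ may change between lines.

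## 2 Quality measures for classes of targets

A *target* $P$ has a positive $C^1$ density $p$ on $\mathbb R^d$ and score $b=\nabla\log p$. Subscripts carry over, so $P_0$ has score $b_0$. Let
$$\mathcal L=\{P:\ b\text{ is Lipschitz and }|b(x)|\to\infty\text{ as }|x|\to\infty\}.$$
Some growth of the score is needed, since kernels vanishing at infinity fail for bounded scores (GM, Thm. 10).

The Langevin Stein operator is $\mathcal T_Pg=b\cdot g+\operatorname{div}g$. A symmetric convex set $\mathcal G$ of $C^1$ vector fields defines the Stein discrepancy
$$\mathcal S_P(\mu)=\sup_{g\in\mathcal G}|\mu(\mathcal T_Pg)|.$$
As in Barp et al. (2024), the supremum omits any $g$ for which the integral is undefined.

By a *kernel* we mean the reproducing kernel, possibly matrix-valued, of any Hilbert space $\mathcal H$ of $C^1$ vector fields on $\mathbb R^d$. Its KSD takes $\mathcal G$ to be the unit ball of $\mathcal H$. For a scalar kernel, $\mathcal H$ is the product of $d$ copies of the scalar space, which gives the usual KSD.

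**Definition 1** (Reliability). A Stein discrepancy is *$q$-reliable* for $P$ if, for all sequences of probability measures,

1. (i) $\mu_n\to_qP$ implies $\mathcal S_P(\mu_n)\to0$, and
2. (ii) $\mathcal S_P(\mu_n)\to0$ implies $\mu_n\Rightarrow P$.

It is *fooled* for $P$ if $\mathcal S_P(Q_n)\to0$ for some equally weighted finite samples $Q_n$ with $\min\{|x|:x\in\operatorname{supp}Q_n\}\to\infty$.

Theorem 8 and Proposition 9 of GM together say that the IMQ KSD is 1-reliable on their class. Raising $q$ weakens the requirement.

Our benchmark is the classical Stein discrepancy of Gorham & Mackey (2015). Its Stein set consists of the fields $g$ with $|g|\le1$ for which $g$ and $\nabla g$ are 1-Lipschitz.

**Proposition 2** (Classical discrepancy is reliable). *The classical Stein discrepancy is 1-reliable for every $P\in\mathcal L$.*

The short proof is in Appendix B.

## 3 Stein's method with a fixed kernel

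### 3.1 Lower bounding the IMQ discrepancy

The IMQ kernel is $k(x,y)=(a^2+|x-y|^2)^\beta$. We always take $a>0$ and $\beta\in(-1,0)$. Our first theorem makes no assumption on the direction of the score.

**Theorem 3** (IMQ KSD is reliable without dissipativity). *Suppose that $b$ is Lipschitz and*
$$\int_{\mathbb R^d}\frac{dx}{(1+|b(x)|)^{d+2+2\beta}}<\infty.\tag{1}$$
*Then $P\in\mathcal L$, and the IMQ KSD is 1-reliable for $P$.*

Distant dissipativity gives $1+|b(x)|\gtrsim\langle x\rangle$, so Theorem 3 contains the conclusion of GM's Theorem 8 for $d\ge2$. The proof in Appendix C smooths the field $b/|b|^2$ at a scale proportional to $|b|$. Condition (1) places the smoothed field in $\mathcal H$.

The condition is sharp at every target in $\mathcal L$ that violates it.

**Theorem 4** (IMQ KSD fails when the integral diverges). *If $P_0\in\mathcal L$ violates (1), then the IMQ KSD is fooled for some $P\in\mathcal L$ with $|b|\asymp|b_0|$.*

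The proof is in Appendix D, and its idea is as follows. A Lipschitz score of size $s$ can turn to any direction inside a ball of radius proportional to $s$. A region of volume $v$ holds $N\asymp v/s^d$ such balls, and we rotate the density independently in each. In a Hilbert space, the average of $N$ independent centered vectors of length $t$ has length about $t/\sqrt N$. Here $t\asymp s^{1+\beta}$, so a sample spread over the balls is nearly invisible once $v\gg s^{d+2+2\beta}$.

### 3.2 Selecting a kernel for a class of targets

This cancellation occurs in every Hilbert space. A kernel can resist it by growing at infinity, but requirement (i) limits that growth. To state the resulting criterion, let
$$\mathcal L[P_0]=\{P\in\mathcal L:\ 1+|b|\gtrsim1+|b_0|\}.$$
For $P_0\in\mathcal L$, this class contains all nondegenerate Gaussians.

**Theorem 5** (Existence of a reliable kernel). *Let $P_0\in\mathcal L$ and $q\ge0$, and put*
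$$I=\int_{\mathbb R^d}\frac{\langle x\rangle^{2-2q}}{(1+|b_0(x)|)^{d+2}}\,dx.$$

*(a) If $I<\infty$, there is a smooth scalar kernel whose KSD is $q$-reliable for every $P\in\mathcal L[P_0]$.*

*(b) Suppose that $I=\infty$. If $q>1$, suppose also that $|b_0(x)|^2/\log|x|\to\infty$. Then any KSD satisfying (i) for all centered Gaussian targets is fooled for some $P\in\mathcal L$ with $|b|\asymp|b_0|$. In particular, no KSD is $q$-reliable on all of $\mathcal L[P_0]$.*

The proof is in Appendix E. In part (b), the Gaussian targets serve only to force the growth bound
$$|g(x)|\le C|x|^{q-1}\|g\|_{\mathcal H}\qquad\text{for }|x|\ge1,\ g\in\mathcal H.\tag{2}$$
Thus (b) applies to every kernel satisfying (2). When $q=1$, this includes every bounded kernel. The kernel may depend on $P_0$ in any way, and $b$ can be made to equal $b_0$ on any prescribed ball.

### 3.3 Between Poincaré and log-Sobolev

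**Definition 6** (Latała & Oleszkiewicz, 2000). For $\alpha\in[1,2]$, a target satisfies $\mathrm{LO}(\alpha)$ if there is a constant $C$ such that
$$P(f^2)-P(f^r)^{2/r}\le C(2-r)^{2-2/\alpha}P(|\nabla f|^2)\tag{3}$$
for all $r\in[1,2)$ and all smooth $f\ge0$ in $L^2(P)$. Let $\mathcal I_\alpha$ be the class of such targets with Lipschitz score.

The classes shrink as $\alpha$ increases. The case $\alpha=1$ is the Poincaré inequality, and $\alpha=2$ is equivalent to the log-Sobolev inequality. Our main result locates the limit of fixed kernels on this scale.

**Theorem 7** (Sharp isoperimetric threshold). *Let $\alpha\in(1,2]$ and $q\ge0$.*

*(a) Some KSD is $q$-reliable for every $P\in\mathcal I_\alpha$ if and only if*
$$q>\Big(1-\frac\alpha2\Big)(d+2).$$
*For $q=1$, this condition is $\alpha>\alpha_d$, where $\alpha_d=2-\frac2{d+2}$.*

*(b) The IMQ KSD is 1-reliable for every $P\in\mathcal I_\alpha$ if and only if $\alpha>1+\frac d{d+2+2\beta}$.*

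*(c) The classical Stein discrepancy is 1-reliable for every $P\in\mathcal I_\alpha$.*

The proof is in Appendix F. The theorem has four consequences.

- Every IMQ KSD with $\beta\in(-1,0)$ is 1-reliable for every log-Sobolev target with Lipschitz score. The default $\beta=-\frac12$ covers exactly the range $\alpha>2-\frac1{d+1}$.
- The threshold in (b) tends to $\alpha_d$ as $\beta\uparrow0$. If any kernel is 1-reliable on $\mathcal I_\alpha$, then an IMQ kernel is too.
- For fixed $\alpha<2$, reliability requires $q$ to grow linearly with $d$.
- The case $q=0$ is always impossible. No fixed kernel metrizes weak convergence to all targets in $\mathcal I_2$.

The counterexamples have light tails and a single critical point. Each is the image of a log-concave product measure under a volume-preserving bi-Lipschitz map.

## 4 Examples

### 4.1 The limits of kernel selection

In Theorem 7 the bad target is chosen after the kernel. For translation-invariant kernels, both the target and the samples can be fixed in advance. A scalar $C^2$ translation-invariant kernel has the form
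$$k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\Lambda(d\omega),\qquad\int(1+|\omega|^2)\,\Lambda(d\omega)<\infty,\tag{4}$$
for a symmetric positive measure $\Lambda$.

**Theorem 8** (One example fools all translation-invariant KSDs). *Let $1<\alpha\le\alpha_d$. There are a target $P\in\mathcal I_\alpha$, whose score vanishes only at the origin, and a single sequence $(Q_j)$ that fools the KSD of every kernel (4). If $\alpha<\alpha_d$, then $\mathcal S_P(Q_j)\to0$ uniformly over the kernels with $\int(1+|\omega|^4)\,d\Lambda\le1$.*

Below the threshold, it therefore does not help to choose the bandwidth of a Gaussian or IMQ kernel from the sample, as long as the bandwidth stays bounded away from zero. The construction in Appendix G replaces random rotations by Rudin–Shapiro signs.

### 4.2 The cost of dimension

The threshold $\alpha_d$ tends to 2 as $d$ grows. The next example shows a corresponding quantitative loss at $\alpha=2$, even inside the class of GM.

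**Proposition 9** (Exponentially small KSD at exponential distance). *Let $d\ge13$, and take any kernel with $\sup_x|g(x)|\le\|g\|_{\mathcal H}$ for all $g\in\mathcal H$. There are a distantly dissipative target $P$ and an equally weighted sample $Q$ such that:*

- *the log-Sobolev constant of $P$ and the Lipschitz constant of $b$ are bounded by an absolute constant;*
- *$p$ equals the standard Gaussian density on $B(0,\frac34\,2^{d/2})$, and $Q$ has no point in that ball;*
- *$\mathcal S_P(Q)\le19\cdot2^{-d/2}$.*

Thus a KSD certificate based only on the Lipschitz and log-Sobolev constants must use a tolerance exponentially small in $d$. The proof is in Appendix H.

## 5 Related and future work

The closest positive results are those of GM, Chen et al. (2018), Huggins & Mackey (2018), Barp et al. (2024) and Kanagawa et al. (2022). Barp et al. control tight sequences for very general scores, and they construct KSDs that metrize weak convergence. Kanagawa et al. characterize $q$-Wasserstein convergence. When the kernel is not built from the score, these works obtain tightness from some form of inward drift. Theorems 3 and 5(a) need none. Indeed, Appendix F produces log-Sobolev targets whose score points directly outward along a sequence tending to infinity.

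Earlier negative results concern rapidly decaying kernels (GM, Thm. 6), bounded scores and heavy tails (GM, Thm. 10; Barp et al., 2024), and the control of moments (Kanagawa et al., 2022). Our lower bounds apply to every kernel, on classes of light-tailed targets.

Several of our tools come from this literature. Lemma 12 is a variant of the tightness and separation arguments of Barp et al.; see also Hodgkinson et al. (2020). Tilted kernels are used by Huggins & Mackey, Barp et al. and Kanagawa et al. Moving a small mass far away, as in Lemma 16, is the standard way to separate modes of convergence. The gradient bound in Appendix F is a simple case of the capacity approach to (3) (Barthe & Roberto, 2003). Theorem 8 parallels the classical use of Rudin–Shapiro polynomials to show that Bernstein's theorem on absolutely convergent Fourier series is sharp (Katznelson, 2004).

Our criteria characterize classes of targets. They do not decide reliability for each individual target, since the direction of the score can help when (1) fails. They also do not rule out kernels that change with the whole score function. The score kernel of Chen et al. (2018, Lem. 10), for example, enforces tightness for differentiable, Lipschitz, coercive scores. Theorem 7 shows that some dependence on the target is necessary for 1-reliability when $\alpha\le\alpha_d$. We leave open the convergence rates under (1) and the thresholds for non-Lipschitz scores.

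## A Appendix notation and basic lemmas

Fix a smooth radial function $\varphi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,3/4)$ and has compact support in $B(0,1)$. Fix a smooth probability density $\psi$ with compact support in $B(0,1/2)$.

A field is *band-limited* if its Fourier transform has compact support. Band-limited Schwartz fields are dense in the Schwartz space. Suppose that $\Lambda$ in (4) has a density $\lambda$ with $1/\lambda$ locally bounded. Then $\mathcal H$ contains all band-limited Schwartz fields, and on them
$$\langle f,g\rangle_{\mathcal H}=C\int\frac{\hat f\cdot\overline{\hat g}}{\lambda}\,d\omega\tag{5}$$
(Wendland, 2004, Thm. 10.21).

For any kernel, the inclusion $\mathcal H\subset C^1$ is continuous by the closed graph theorem. Hence $g\mapsto\mathcal T_Pg(x)$ has a representer $\xi(x)\in\mathcal H$ with locally bounded norm. If $\mu$ has compact support and $Q_n$ is the empirical measure of $n$ independent draws from $\mu$, then
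$$\mathbb E\,\mathcal S_P(Q_n)^2\le\mathcal S_P(\mu)^2+\frac1n\sup_{x\in\operatorname{supp}\mu}\|\xi(x)\|_{\mathcal H}^2.\tag{6}$$
So compactly supported counterexamples can always be replaced by equally weighted samples.

**Lemma 10** (Tail bounds). *Let $\nabla V$ be $L$-Lipschitz with $|\nabla V(x)|\to\infty$.*

*(a) If $\int e^{-V}=1$, then $V\ge|\nabla V|^2/(2L)-C$.*

*(b) If $V$ is bounded below, then $V(x)\ge|x|-C$.*

*In particular, every $P\in\mathcal L$ has finite moments of all orders.*

**Proof** We have $V(x+y)\le V(x)+\nabla V(x)\cdot y+L|y|^2/2$. Integrating $e^{-V(x+y)}$ over $y$ gives
$$1\ge(2\pi/L)^{d/2}\exp\big(-V(x)+|\nabla V(x)|^2/(2L)\big),$$
which is (a). For (b), choose $R$ with $|\nabla V|\ge1$ outside $B(0,R)$. The unit-speed descent curve from a point $x$ with $|x|>R$ stays outside that ball for time $|x|-R$. Along it, $V$ decreases at rate at least 1. ∎

**Lemma 11** (Detecting convergence). *Let $P\in\mathcal L$. Suppose that a smooth scalar kernel satisfies $|g|+|\operatorname{div}g|\le C\langle x\rangle^{q-1}$ on the unit ball of $\mathcal H$. Then (i) holds.*

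**Proof** On the unit ball, $|\mathcal T_Pg|\lesssim\langle x\rangle^q$. Integrating $\operatorname{div}(\varphi(\cdot/R)\,pg)$ and letting $R\to\infty$ gives $P(\mathcal T_Pg)=0$.

The Stein kernel $k_0(x,y)=\langle\xi(x),\xi(y)\rangle_{\mathcal H}$ is continuous, and $|k_0(x,y)|\lesssim\langle x\rangle^q\langle y\rangle^q$. For $\mu$ with finite $q$-th moment, $\mathcal S_P(\mu)^2=\iint k_0\,d\mu\,d\mu$ (GM, Prop. 2). If $\mu_n\to_qP$, the measures $\langle x\rangle^q\mu_n$ are eventually finite and converge weakly to $\langle x\rangle^qP$. Their products converge as well, so $\mathcal S_P(\mu_n)\to\mathcal S_P(P)=0$. ∎

**Lemma 12** (Detecting non-convergence). *Let $b$ be Lipschitz, and suppose that the span of $\mathcal G$ contains a dense set of Schwartz fields. Suppose there is $c>0$ such that, for each $\eta>0$, some $g$ in this span and some compact set $K$ satisfy*
$$\mathcal T_Pg\ge c\,1_{K^c}-\eta.\tag{7}$$
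*Then (ii) holds.*

**Proof** Let $\mathcal S_P(\mu_n)\to0$. By (7), $\limsup_n\mu_n(K^c)\le\eta/c$, so the sequence is tight. Let $\mu$ be a subsequential weak limit.

Since $b$ grows at most linearly, $\mathcal T_P$ maps the Schwartz space continuously into the bounded continuous functions. Hence $\mu(\mathcal T_Pg)=0$ on a dense set of Schwartz fields, and then on all of them. Mollification extends this identity to compactly supported $C^1$ fields.

For $f\in C_c^\infty$, take $g=fe_l/p$. Then $\int p^{-1}\partial_lf\,d\mu=0$ for every coordinate $l$. The measure $\mu/p$ thus has zero distributional gradient and is a multiple of Lebesgue measure. Therefore $\mu=P$. ∎

## B Proof of Proposition 2: Classical discrepancy is reliable

If $b$ is Lipschitz and $P(|b|^2)<\infty$, Lemma 18 of GM gives $\mathcal S_P(\mu)\le C(W+\sqrt W)$, where $W$ is the 1-Wasserstein distance from $\mu$ to $P$. With Lemma 10, this proves (i).

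For (ii), let $u=b/(1+|b|)$ and $g=u*\psi$. The field $g$ and all its derivatives are bounded. Since $b\cdot u\ge|b|-1$ and $b$ is Lipschitz, we have $\mathcal T_Pg\ge|b|-C$. Small positive multiples of $g$ therefore satisfy (7) with $c=1$. The span of the classical Stein set contains every Schwartz field, so Lemma 12 applies. ∎

## C Proof of Theorem 3: IMQ KSD is reliable without dissipativity

Let $L$ be a Lipschitz constant of $b$. By (1), every set $\{|b|\le t+1\}$ has finite volume. It contains the $1/L$-neighborhood of $\{|b|\le t\}$, so the latter set is bounded. Thus $P\in\mathcal L$, and Lemma 11 gives (i) with $q=1$.

Put $m=d/2+\beta>0$. The IMQ spectral density $\lambda$ is proportional to $|\omega|^{-m}K_m(a|\omega|)$, where $K_m$ is the modified Bessel function (Wendland, 2004, Thm. 8.15). It is positive and continuous away from 0, and
$$\lambda(\omega)\asymp|\omega|^{-2m}\qquad\text{for }0<|\omega|\le1.\tag{8}$$
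So $\mathcal H$ contains the band-limited Schwartz fields, and it remains to prove (7).

**Step 1: Constructing the field.** Take a nonzero, nonnegative, even function in $C_c^\infty(B(0,1/2))$. Let $\chi$ be the square of its Fourier transform, normalized to integrate to 1. Then $\chi$ is a nonnegative Schwartz function, $\hat\chi$ is supported in $B(0,1)$, and $\chi>0$ on the closed unit ball. Let $M=\int|z|^2\chi(z)\,dz$.

Fix $\delta\in(0,1/2)$ and define
$$r_j=\frac{\delta2^j}L,\qquad\chi_j=r_j^{-d}\chi(\cdot/r_j),\qquad E_j=\{2^j\le|b|<2^{j+1}\},\qquad u_j=1_{E_j}\frac b{|b|^2}.$$
Let $g_j=u_j*\chi_j$ and $g=\sum_{j\ge J}g_j$. Since $|g_j|\le2^{-j}$ and $|\nabla g_j|\le C2^{-j}/r_j$, the series and its gradient converge uniformly. Choose $J$ so large that $r_J\ge1$ and $|\operatorname{div}g|\le\delta^2$.

**Step 2: Bounding the norm.** Each $g_j$ is a Schwartz field with spectrum in $B(0,1/r_j)$, and $\|g_j\|_{L^2}\le\|u_j\|_{L^2}$. Put $y_j=r_j^{-m}\|u_j\|_{L^2}$. For $J\le j\le l$, equations (5) and (8) give
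$$|\langle g_j,g_l\rangle_{\mathcal H}|\le Cr_l^{-2m}\|u_j\|_{L^2}\|u_l\|_{L^2}=C\,2^{-(l-j)m}y_jy_l.$$
The squared norm of any finite sum of the $g_j$ is therefore at most $C\sum y_j^2$, summed over the same indices. By (1),
$$\sum_{j\ge J}y_j^2\le(2L/\delta)^{2m}\int_{|b|\ge2^J}|b|^{-2-2m}\,dx<\infty.$$
Hence $g\in\mathcal H$.

**Step 3: Lower bounding $\mathcal T_Pg$.** Fix $x$, and put $A(y)=b(x)\cdot b(y)/|b(y)|^2$. Then
$$b(x)\cdot g(x)=\sum_{j\ge J}\int_{E_j}A(y)\chi_j(x-y)\,dy.$$
Call $y$ *near* if $L|x-y|\le|b(y)|/2$, and *far* otherwise. Near points have $A(y)\ge1/2$.

A far point satisfies $|b(y)|<2L|x-y|$ and $|b(x)|<3L|x-y|$. Writing $t_j=|b(x)|/2^j$, a far point $y\in E_j$ therefore has
$$|A(y)|\le t_j,\qquad\frac{|x-y|}{r_j}\ge\frac{\max(1,t_j)}{3\delta}.$$
By Markov's inequality, the total contribution of far points has absolute value at most
$$9M\delta^2\sum_j\frac{t_j}{\max(1,t_j)^2}\le36M\delta^2.$$

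Now suppose that $x\in E_i$ with $i\ge J+1$. Every $y\in B(x,r_{i-1})$ has $L|x-y|<2^{i-2}$. So $y$ is near and lies in some $E_j$ with $|j-i|\le1$. For that $j$, we have $\chi_j(x-y)\ge r_{i+1}^{-d}\min_{|z|\le1}\chi(z)$. These points contribute at least
$$c=\tfrac12\,4^{-d}\operatorname{Vol}(B(0,1))\min_{|z|\le1}\chi(z).$$
We conclude that
$$\mathcal T_Pg\ge c\,1_{\{|b|\ge2^{J+1}\}}-(36M+1)\delta^2.$$
The constants $c$ and $M$ do not depend on $\delta$, so (7) holds and Lemma 12 gives (ii). ∎

## D Proof of Theorem 4: IMQ KSD fails when the integral diverges

### D.1 Rotating the score

A *cell system* for $P_1\in\mathcal L$ is an infinite sequence of disjoint balls $B(z_i,\rho_i)$ such that

- $1\le\rho_i\le|z_i|$;
- $\rho_i\asymp s_i$, where $s_i=|b_1(z_i)|$;
- $b_1$ is constant on $B(z_i,3\rho_i/4)$.

Disjointness forces $|z_i|\to\infty$, and hence $\rho_i\to\infty$.

**Lemma 13** (Swirls). *Given a cell system for $P_1$ and unit vectors $\theta_i$, there is a smooth volume-preserving bi-Lipschitz bijection $\Psi$ of $\mathbb R^d$ with the following property. The density $p=p_1\circ\Psi$ defines a target $P\in\mathcal L$ with $|b|\asymp|b_1|$ and*
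$$b=s_i\theta_i\quad\text{on }B(z_i,\rho_i/2).$$

We call $P$ a *swirl* of $P_1$. It is the image of $P_1$ under $\Psi^{-1}$.

**Proof** Fix a smooth $\tau:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/2]$ and to 0 on $[2/3,\infty)$. For a skew-symmetric matrix $A$ of operator norm at most $\pi$, put
$$\sigma_A(y)=e^{\tau(|y|)A}y.$$
This map rotates each sphere centered at 0. So it preserves volume, and its inverse is $\sigma_{-A}$. Its first two derivatives are bounded in operator norm by an absolute constant.

Since $d\ge2$, we can choose such an $A_i$ with $e^{-A_i}b_1(z_i)=s_i\theta_i$. Define
$$\Psi(x)=z_i+\rho_i\,\sigma_{A_i}\big((x-z_i)/\rho_i\big)\quad\text{on }B(z_i,\rho_i),\tag{9}$$
and let $\Psi$ be the identity elsewhere. The closed balls $\bar B(z_i,2\rho_i/3)$ form a locally finite family, and outside them $\Psi(x)=x$ and $b=b_1$. On $B(z_i,3\rho_i/4)$,
$$b(x)=D\sigma_{A_i}\big((x-z_i)/\rho_i\big)^{\!\top}b_1(z_i).$$
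This field has size comparable to $s_i$ and derivative at most $Cs_i/\rho_i\le C$. It equals $s_i\theta_i$ on $B(z_i,\rho_i/2)$. Thus $b$ is locally Lipschitz with a uniform constant, and all the claims follow. ∎

### D.2 Choosing the directions

**Lemma 14** (Cancellation). *Fix a cell system for $P_1$.*

*(a) If $\sum_i\rho_i^{-2-2\beta}=\infty$, the IMQ KSD is fooled for some swirl of $P_1$.*

*(b) Suppose that $\sum_i\rho_i^{-2}|z_i|^{2-2q}=\infty$. If $q>1$, suppose also that $\rho_i^2/\log|z_i|\to\infty$. Then any KSD satisfying (2) is fooled for some swirl of $P_1$.*

**Proof** Discarding finitely many cells, we may assume $|z_i|\ge2$. Let $\theta$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. We will choose smooth probability densities $f_{i,\theta}$ with compact support in $B(z_i,\rho_i/2)$. Let $\xi_{i,\theta}\in\mathcal H$ represent the functional
$$g\mapsto\int g\cdot(s_i\theta f_{i,\theta}-\nabla f_{i,\theta})\,dx.$$
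For any swirl $P$ with $\theta_i=\theta$, integration by parts shows that this functional is $\int(\mathcal T_Pg)f_{i,\theta}\,dx$. It suffices to arrange that
$$\|\xi_{i,\theta}\|_{\mathcal H}\le t_i,\qquad\sum_it_i^{-2}=\infty,\qquad\|\mathbb E_\theta\,\xi_{i,\theta}\|_{\mathcal H}\to0.\tag{10}$$

To see why, split the indices into consecutive finite blocks $I_n$ with $\sum_{i\in I_n}t_i^{-2}\ge n$. On each block take probability weights $w_i\propto t_i^{-2}$. For independent copies $\theta_i$ of $\theta$,
$$\mathbb E\Big\|\sum_{i\in I_n}w_i\xi_{i,\theta_i}\Big\|_{\mathcal H}^2\le\max_{i\in I_n}\|\mathbb E_\theta\,\xi_{i,\theta}\|_{\mathcal H}^2+\sum_{i\in I_n}w_i^2t_i^2\le o(1)+\frac1n.$$
In each block fix directions for which the squared norm is at most its mean. Together these directions define one swirl $P$. The measures with densities $\sum_{i\in I_n}w_if_{i,\theta_i}$ have KSD tending to 0 and supports tending to infinity. By (6), the KSD is fooled.

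*Case (a).* Take $f_{i,\theta}=\psi_i$, where $\psi_i=\rho_i^{-d}\psi((\cdot-z_i)/\rho_i)$. The functional $g\mapsto\int(g\cdot\theta)\psi_i$ has squared norm
$$\iint k(x,y)\psi_i(x)\psi_i(y)\,dx\,dy\le\rho_i^{2\beta}\iint|x-y|^{2\beta}\psi(x)\psi(y)\,dx\,dy.$$
The last integral is finite because $-2\beta<d$. The term involving $\nabla\psi_i$ has norm at most $C/\rho_i$, and it is the only term that survives averaging over $\theta$. So (10) holds with $t_i=C\rho_i^{1+\beta}$.

*Case (b).* A growing kernel may detect the gradient term, so we cancel that term as well. Fix $\kappa>0$ with $\kappa d\rho_i\le s_i$ for all $i$. Write $y=x-z_i$, and put
$$\gamma(y)=e^{-\kappa|y|^2/2},\qquad\varphi_i(y)=\varphi(2y/\rho_i),\qquad Z_i=\int\varphi_i\gamma\ge c.$$
Define
$$f_{i,\theta}(x)=\frac{\varphi_i(y)\gamma(y)}{Z_i}\Big(1-\frac{\kappa d}{s_i}\,\theta\cdot y\Big).$$
The last factor lies in $[1/2,3/2]$ on the support. By symmetry, $f_{i,\theta}$ is a probability density. The product rule gives $\int|\nabla f_{i,\theta}|\le C$. Since $|x|\asymp|z_i|$ on the support, (2) lets us take $t_i=C\rho_i|z_i|^{q-1}$.

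Using $\mathbb E\theta=0$ and $\mathbb E\theta\theta^\top=\mathrm{Id}/d$, we find
$$\mathbb E_\theta\big[s_i\theta f_{i,\theta}-\nabla f_{i,\theta}\big]=\frac{\varphi_i\nabla\gamma-\nabla(\varphi_i\gamma)}{Z_i}=-\frac{\gamma\nabla\varphi_i}{Z_i}.$$
The right side vanishes for $|y|<3\rho_i/8$. Hence
$$\|\mathbb E_\theta\,\xi_{i,\theta}\|_{\mathcal H}\le C|z_i|^{q-1}e^{-c\rho_i^2}\to0,$$
which completes (10). ∎

### D.3 Finding the cells

**Lemma 15** (Flattening). *For every $P_0\in\mathcal L$, there is $P_1\in\mathcal L$ with $|b_1|\asymp|b_0|$ and a cell system for $P_1$ such that, for all $u>0$ and $t\in\mathbb R$,*
$$\int\frac{\langle x\rangle^t\,dx}{(1+|b_0(x)|)^{d+u}}=\infty\quad\text{implies}\quad\sum_i\rho_i^{-u}|z_i|^t=\infty.$$

**Proof** Let $b_0$ be $L$-Lipschitz. Put $\rho(x)=\delta|b_0(x)|/L$, where $\delta\le1/12$ is chosen below. Then $\rho$ is $\delta$-Lipschitz. Take any $R$ so large that $1\le\rho(x)\le2\delta|x|$ for $|x|\ge R$. Choose a maximal disjoint family of balls $B(z_i,\rho_i)$ with $|z_i|\ge R$ and $\rho_i=\rho(z_i)$.

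By maximality, each $x$ with $|x|\ge R$ satisfies, for some $i$,
$$|x-z_i|<\rho(x)+\rho_i\le2\rho_i+\delta|x-z_i|.$$
So the balls $B(z_i,3\rho_i)$ cover $\{|x|\ge R\}$. On each of them, $\rho(x)\asymp\rho_i$ and $\langle x\rangle\asymp|z_i|$. This proves the stated implication.

Let $V_0=-\log p_0$, and let $\ell_i$ be its first-order Taylor polynomial at $z_i$. Define the locally finite sum
$$V_1=V_0+\sum_i\varphi\big((\cdot-z_i)/\rho_i\big)(\ell_i-V_0).$$
On the $i$-th ball we have $|\ell_i-V_0|\le L\rho_i^2/2$, $|\nabla(\ell_i-V_0)|\le L\rho_i$ and $L\rho_i\le2\delta|b_0|$. It follows that $\nabla V_1$ is Lipschitz and that
$$|\nabla V_1-\nabla V_0|\le C_0\delta|b_0|,\qquad|V_1-V_0|\le2\delta^2|b_0|^2/L,$$
where $C_0$ depends only on $\varphi$. Choose $\delta$ with $C_0\delta\le1/2$, so that $|\nabla V_1|\asymp|b_0|$.

By Lemma 10(a), $V_1$ is bounded below. By Lemma 10(b), $e^{-V_1}$ is integrable. Let $p_1\propto e^{-V_1}$. Its score equals $b_0(z_i)$ on $B(z_i,3\rho_i/4)$, so the balls form a cell system. ∎

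Theorem 4 follows from Lemma 15 with $u=2+2\beta$ and $t=0$, together with Lemma 14(a). ∎

## E Proof of Theorem 5: Existence of a reliable kernel

### E.1 Part (a): Constructing the kernel

Put $w(x)=\langle x\rangle^{q-1}$ and $r_n(z)=(1+|b_0(z)|)/n$. Choose $n_0$ so that, for $n\ge n_0$, the function $r_n$ is $\frac12$-Lipschitz and $r_n(z)\le\langle z\rangle/2$. Define
$$\varphi_{n,z}(x)=\varphi\Big(\frac{x-z}{r_n(z)}\Big),\qquad\pi_n(dz)=1_{\{r_n(z)\ge1\}}\,r_n(z)^{-d}\,dz,$$
and
$$k(x,y)=w(x)w(y)\Big[e^{-|x-y|^2/2}+\sum_{n\ge n_0}2^{-n}\int\varphi_{n,z}(x)\varphi_{n,z}(y)\,\pi_n(dz)\Big].$$

If $|x-z|\le r_n(z)$, then $r_n(x)/r_n(z)$ and $\langle x\rangle/\langle z\rangle$ both lie in $[1/2,3/2]$. For fixed $x$, the set of such $z$ therefore has $\pi_n$-measure at most $3^d\operatorname{Vol}(B(0,1))$. Since $r_n\ge1$ on the support of $\pi_n$, the bracketed kernel is smooth and bounded, with bounded derivatives of every order. Also $|\nabla w|\lesssim w$. Lemma 11 now gives (i) for every $P\in\mathcal L$.

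The Gaussian term places $wf$ in $\mathcal H$ for every band-limited Schwartz field $f$. These fields are dense, because multiplication by $w$ is a homeomorphism of the Schwartz space.

Let $P\in\mathcal L[P_0]$ have an $L$-Lipschitz score. Fix $n\ge n_0$ so that, for all sufficiently large $|z|$, we have $r_n(z)\ge1$ and $Lr_n(z)\le|b(z)|/2$. For large $R$, set
$$g(x)=\int_{|z|\ge R}\frac{w(x)}{w(z)}\,\varphi_{n,z}(x)\,\frac{b(z)}{|b(z)|^2}\,\pi_n(dz).$$
The feature representation of $k$ shows that $g\in\mathcal H$, with
$$\|g\|_{\mathcal H}^2\le2^n\int_{|z|\ge R}\frac{\pi_n(dz)}{w(z)^2|b(z)|^2}\lesssim I<\infty.$$

Whenever $z$ contributes to $g(x)$, we have $w(x)\asymp w(z)$ and $b(x)\cdot b(z)\ge|b(z)|^2/2$. Thus $b\cdot g\ge0$ everywhere. Moreover,
$$\sup_x|\operatorname{div}g(x)|\le C\sup_{|z|\ge R}|b(z)|^{-1},$$
which tends to 0 as $R\to\infty$.

For all sufficiently large $|x|$, every $z\in B(x,r_n(x)/2)$ has $|z|\ge R$. It also has $r_n(z)/r_n(x)\in[3/4,5/4]$, so $\varphi_{n,z}(x)=1$. This ball has $\pi_n$-measure at least $(2/5)^d\operatorname{Vol}(B(0,1))$. Hence $b\cdot g\ge c$ outside a compact set, with $c>0$ independent of $R$. This proves (7), and Lemma 12 gives (ii). ∎

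### E.2 Part (b): Ruling out every kernel

**Lemma 16** (Detecting convergence limits growth). *If a KSD satisfies (i) for every centered Gaussian target, then (2) holds.*

**Proof** Fix a centered Gaussian $P$. We first show that $\mathcal S_P(\delta_x)\le C\langle x\rangle^q$. Otherwise there are points $x_n$ with $\mathcal S_P(\delta_{x_n})\ge n\langle x_n\rangle^q$. Choose finitely supported $Q_n\to_qP$, and put
$$t_n=1/\mathcal S_P(\delta_{x_n}),\qquad Q_n'=(1-t_n)Q_n+t_n\delta_{x_n}.$$
Since $t_n\langle x_n\rangle^q\le1/n$, we have $Q_n'\to_qP$. The triangle inequality then gives the contradiction
$$1=t_n\mathcal S_P(\delta_{x_n})\le\mathcal S_P(Q_n')+\mathcal S_P(Q_n)\to0.$$

Apply this bound to the Gaussians with precision matrices $\mathrm{Id}$ and $\mathrm{Id}+M$, where $M$ is symmetric with $\|M\|<1$. Subtracting their Stein operators gives
$$|Mx\cdot g(x)|\le C_M\langle x\rangle^q\|g\|_{\mathcal H}.$$
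Let $M$ run through a basis of the symmetric matrices. By linearity, one constant then works for all symmetric $M$ with $\|M\|\le1$. If $x$ and $g(x)$ are nonzero, some symmetric orthogonal $M$ maps $x/|x|$ to $g(x)/|g(x)|$. Hence $|x|\,|g(x)|\le C\langle x\rangle^q\|g\|_{\mathcal H}$. ∎

Part (b) follows from Lemma 16, Lemma 15 with $u=2$ and $t=2-2q$, and Lemma 14(b). Taking $R$ large in Lemma 15 leaves the score unchanged on any prescribed ball. ∎

## F Proof of Theorem 7: Sharp isoperimetric threshold

We use two results of Latała & Oleszkiewicz (2000).

- By their Theorem 1, inequality (3) implies $P(h-P(h)\ge t\sqrt C)\le e^{-t^\alpha/3}$ for every 1-Lipschitz $h$ and every $t\ge1$.
- By their Theorem 2, the density proportional to $\exp(-\sum_l|x_l|^\alpha)$ satisfies $\mathrm{LO}(\alpha)$.

Truncation and mollification extend (3) to locally Lipschitz functions. So $\mathrm{LO}(\alpha)$ passes to Lipschitz images. In particular, all nondegenerate Gaussians lie in $\mathcal I_2\subset\mathcal I_\alpha$.

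**Step 1: The inequality forces score growth.** Let $P\in\mathcal I_\alpha$. For large $|x|$, the concentration bound gives
$$t:=-\log P(B(x,1))\ge c|x|^\alpha\ge1.$$
Apply (3) with $r=2-1/t$ and $f=\varphi(\cdot-x)/(\|\varphi\|_{L^2}\sqrt p)$. Then $P(f^2)=1$, and Hölder's inequality gives
$$P(f^r)^{2/r}\le P(B(x,1))^{(2-r)/r}\le e^{-1/2}.$$
Since $b$ is Lipschitz,
$$P(|\nabla f|^2)=\|\varphi\|_{L^2}^{-2}\int\big|\nabla\varphi(y)-\tfrac12\varphi(y)b(x+y)\big|^2dy\lesssim(1+|b(x)|)^2.$$
Thus $1+|b(x)|\gtrsim t^{1-1/\alpha}$, and so
$$1+|b(x)|\gtrsim\langle x\rangle^{\alpha-1}.\tag{11}$$

It follows that $\mathcal I_\alpha\subset\mathcal L[P_0]$ for $p_0\propto e^{-\langle x\rangle^\alpha}$. Proposition 2 proves (c). For this $P_0$, the integral $I$ is finite exactly when $2q>(2-\alpha)(d+2)$, so Theorem 5(a) gives sufficiency in (a). By (11), condition (1) holds when $(\alpha-1)(d+2+2\beta)>d$, so Theorem 3 gives sufficiency in (b).

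**Step 2: A product target with many cells.** For $j\ge0$, let $n_j$ be the largest power of two not exceeding $2^{j(2-\alpha)/(\alpha-1)}$. Put $R_j=2^{j+3}n_j$. Then
$$R_{j+1}\ge2R_j,\qquad R_j^{\alpha-1}\asymp2^j.$$
Let $v$ be an even $C^1$ function with $v'(0)=0$ and $v'=2^j$ on $[R_j,3R_j/2]$. On the remaining intervals of $[0,\infty)$, interpolate $v'$ linearly. Then $v$ is convex, $v'$ is $\frac14$-Lipschitz, and $v'(t)\asymp t^{\alpha-1}$ for $t\ge1$. Define
$$p_1(x)\propto\exp\Big(-\sum_{l=1}^dv(x_l)\Big).$$
Its score vanishes only at the origin.

On the cube $[R_j,3R_j/2]^d$, the score is $-2^j\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Divide this cube into subcubes of side $2^{j+1}$. Their number is
$$N_j=(2n_j)^d\asymp R_j^d\,2^{-jd}.$$
Their inscribed balls have radius $2^j$ and centers of norm comparable to $R_j$. Over all levels $j$, these balls form a cell system for $P_1$.

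**Step 3: Every swirl lies in $\mathcal I_\alpha$.** For $u=v$ or $u=|\cdot|^\alpha$, let $h_u(t)=e^{-u(t)}/\int_t^\infty e^{-u}$ be the hazard rate. For $t\ge1$, convexity gives
$$\int_0^1e^{-ru'(t+1)}dr\le\frac1{h_u(t)}\le\frac1{u'(t)}.$$
Hence $h_u(t)\asymp(1+t)^{\alpha-1}$ on $[0,\infty)$.

Let $F$ be the increasing odd map that transports the normalized density $e^{-|t|^\alpha}$ to the normalized density $e^{-v}$. Equality of tail probabilities gives
$$\int_0^{F(t)}h_v=\int_0^th_{|\cdot|^\alpha}\qquad\text{for }t\ge0.$$
Thus $1+F(t)\asymp1+t$, and $F'(t)=h_{|\cdot|^\alpha}(t)/h_v(F(t))$ is bounded. Applying $F$ in each coordinate shows that $P_1$ satisfies $\mathrm{LO}(\alpha)$. By Lemma 13, every swirl of $P_1$ lies in $\mathcal I_\alpha$, and its score vanishes only at the origin. The choice $\theta_i=z_i/|z_i|$ gives the outward-pointing scores mentioned in Section 5.

**Step 4: Necessity.** For this cell system, $\rho_i^2/\log|z_i|\to\infty$, and
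$$\sum_i\rho_i^{-2}|z_i|^{2-2q}\asymp\sum_jR_j^{(2-\alpha)(d+2)-2q}.$$
The sum diverges when $q\le(1-\alpha/2)(d+2)$. A KSD that is $q$-reliable on $\mathcal I_\alpha$ satisfies (2) by Lemma 16. Lemma 14(b) then shows that it is fooled for a member of $\mathcal I_\alpha$, a contradiction. This completes (a).

Similarly,
$$\sum_i\rho_i^{-2-2\beta}\asymp\sum_jR_j^{d-(\alpha-1)(d+2+2\beta)}$$
diverges when $\alpha\le1+d/(d+2+2\beta)$. Lemma 14(a) completes (b). ∎

## G Proof of Theorem 8: One example fools all translation-invariant KSDs

Use the cell system of Appendix F, and put
$$m_j=2^{-j}\sqrt{N_j}\asymp R_j^{(d-(\alpha-1)(d+2))/2}.$$
This sequence is bounded away from zero when $\alpha\le\alpha_d$. It tends to infinity when $\alpha<\alpha_d$.

**Step 1: The target.** For each power of two $n$, the Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{n-1}\in\{\pm1\}$ satisfy $|\sum_{h<n}\epsilon_he^{\mathrm iht}|\le\sqrt{2n}$ for all real $t$ (Rudin, 1959). Set $\epsilon'_{2h}=\epsilon_h$ and $\epsilon'_{2h+1}=-\epsilon_h$. Then
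$$\Big|\sum_{h<2n}\epsilon_h'e^{\mathrm iht}\Big|\le|1-e^{\mathrm it}|\sqrt{2n}\le|t|\sqrt{2n}.\tag{12}$$
The centers at level $j$ form a translate of the grid $2^{j+1}\{0,\dots,2n_j-1\}^d$. Give the cell with grid index $(h_1,\dots,h_d)$ the direction $\epsilon'_{h_1}\cdots\epsilon'_{h_d}\mathbf 1/\sqrt d$. Let $P\in\mathcal I_\alpha$ be the resulting swirl.

**Step 2: Smooth approximations.** For compactly supported $\mu$, define
$$G_\mu(\omega)=\int(b(x)+\mathrm i\omega)e^{\mathrm i\omega\cdot x}\mu(dx).$$
Inserting (4) into the closed form of the KSD gives $\mathcal S_P(\mu)^2=\int|G_\mu|^2d\Lambda$.

Let $\nu_j$ be the average of the densities $2^{-jd}\psi((\cdot-z_i)/2^j)$ over the cells at level $j$. Write $\tilde\psi$ for the characteristic function of $\psi$. Applying (12) in each coordinate gives
$$|G_{\nu_j}(\omega)|\le\Big(\frac{\sqrt d}{m_j}(2^{j+1}|\omega|)^d+|\omega|\Big)|\tilde\psi(2^j\omega)|.$$
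Since $\tilde\psi$ is a Schwartz function,
$$|G_{\nu_j}(\omega)|\le C(m_j^{-1}+2^{-j})\frac{2^j|\omega|}{1+4^j|\omega|^2}.\tag{13}$$
The right side is uniformly bounded and tends to zero at every $\omega$.

**Step 3: The samples.** By the uniform law of large numbers on a compact parameter set, there is an equally weighted sample $Q_j$ on $\operatorname{supp}\nu_j$ with
$$|G_{Q_j}(\omega)-G_{\nu_j}(\omega)|\le2^{-j}\qquad\text{for }|\omega|\le2^j.$$
This choice does not involve the kernel. On $\operatorname{supp}\nu_j$ we have $|b|=2^j\sqrt d$. So $|G_{Q_j}(\omega)|\le(\sqrt d+1)|\omega|$ for $|\omega|>2^j$. Therefore
$$\mathcal S_P(Q_j)^2\le2\int|G_{\nu_j}|^2d\Lambda+2\cdot4^{-j}\Lambda(\mathbb R^d)+C\int_{|\omega|>2^j}|\omega|^2d\Lambda.$$
Each term tends to zero, the first by (13) and dominated convergence. The supports of the $Q_j$ tend to infinity, so the KSD is fooled.

If $\int(1+|\omega|^4)\,d\Lambda\le1$, the right side is at most $C(m_j^{-2}+4^{-j})$, with $C$ independent of $\Lambda$. This proves the uniform statement. ∎

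## H Proof of Proposition 9: Exponentially small KSD at exponential distance

Let $R=2^{d/2}$, and let $z_1,\dots,z_N$ be a maximal $R/2$-separated subset of the shell $\{R\le|x|\le2R\}$. The balls of radius $R/2$ about these points cover the shell, so $N\ge4^d-2^d\ge4^d/2$. The balls $B(z_i,R/4)$ are disjoint and miss $B(0,3R/4)$.

Given signs $\epsilon_i$, choose skew-symmetric $A_i$ of norm at most $\pi$ with $e^{-A_i}z_i=\epsilon_iz_i$. Define $\Psi$ by (9) with $\rho_i=R/4$. Let $\gamma$ be the standard Gaussian density, and put $p=\gamma\circ\Psi$.

The map $\Psi^{-1}$ has an absolute Lipschitz constant, so $P$ has an absolute log-Sobolev constant. The score is $b=-D\Psi^\top\Psi$. Inside the balls, $\|D^2\Psi\|\le C/R$ and $|\Psi|\le9R/4$, so $b$ has an absolute Lipschitz constant. Since $b(x)+x$ has compact support, $P$ is distantly dissipative. For $|y|\le R/8$,
$$b(z_i+y)=-\epsilon_iz_i-y.$$

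Let $\zeta$ be the radial function equal to 1 for $|y|\le R/16$, equal to 0 for $|y|\ge R/8$, and linear in $|y|$ in between. Put $Z=\int\gamma\zeta$ and $f_i(z_i+y)=\gamma(y)\zeta(y)/Z$. Then
$$bf_i-\nabla f_i=-\epsilon_iz_if_i-\gamma\nabla\zeta/Z.\tag{14}$$
By Markov's inequality, the Gaussian mass of $\{|y|\ge R/16\}$ is at most $256d/2^d$, which is at most $1/2$ for $d\ge13$. So $Z\ge1/2$, and the last term of (14) has $L^1$ norm at most $16/R$.

The functional $g\mapsto\int(g\cdot z_i)f_i$ has norm at most $2R$ and does not depend on the signs. Averaging over independent uniform signs shows that, for some choice, the signed average of these $N$ functionals has norm at most $2R/\sqrt N$. For that choice, the measure $\mu$ with density $N^{-1}\sum_if_i$ satisfies
$$\mathcal S_P(\mu)\le\frac{2R}{\sqrt N}+\frac{16}R\le(2\sqrt2+16)\,2^{-d/2}<19\cdot2^{-d/2}.$$
It is supported in $\{|x|\ge7R/8\}$, and (6) supplies the sample $Q$. ∎
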